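# A Violation-Free Consensus Algorithm for Generalized Multi-Population Aggregative Games with Application to Electric Vehicle Charging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghavami et al. proposed a consensus scheme in which population coordinators, observing only best responses, steer an aggregative game to an equilibrium. Their convergence theorem gives no rate and guarantees the coupling constraint only in the limit. We give an algorithm that converges to the same equilibria and satisfies the coupling constraint in every round, provided the initial price induces a strictly feasible demand with a known margin. Costs are strongly convex and may be nonsmooth, and best responses need not be non-expansive. The network is time-varying, directed and doubly stochastic. The coordinators know bounds on the convexity modulus, the strategy sets and the mixing time $\tau$. After $k$ rounds the squared strategy error is $O(1/k+\tau^2\log^2k/k^2)$, with a leading term independent of the network. No violation-free method has a better worst-case order than $1/k$, even with one coordinator in dimension two.

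## I. Introduction

Electric vehicles (EVs) that share a transmission line are often served by different platforms. Each platform posts prices to its own customers and observes their demand. If the customers act on every posted price, the line must carry the demand generated during the search for an equilibrium. A guarantee about the limit is then insufficient.

Grammatico [2] showed how one coordinator can reach an equilibrium of an aggregative game with coupling constraints by iterating a non-expansive mapping $\mathcal T$. Kebriaei et al. [3] treated several population coordinators (PCs) without coupling constraints. Ghavami et al. [1] combined the two settings. Their main result [1, Theorem 2] states that the PCs' signals converge to a fixed point of $\mathcal T$, assuming diminishing steps and non-expansive best responses.

Related distributed methods include Krasnosel'skii–Mann iterations [4] and tracking schemes for games [5], [6]. Accelerated rates are known for smooth convex optimization over time-varying graphs [7] and for monotone inclusions over fixed undirected graphs [8]. These results do not guarantee that the responses to intermediate prices are feasible.

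Feasibility in every round has been studied in resource allocation. In [9], the nodes know their costs and choose their allocations directly. The closest work is on safe pricing, where a single coordinator maximizes total utility. Turan and Alizadeh [10] obtain $O(\sqrt k)$ regret for network capacity constraints. Turan, Hutchinson and Alizadeh [11] obtain $O(\log k)$ regret for convex constraints by aiming at a shrunken feasible set and estimating the price response of users with smooth utilities. EV responses, however, have kinks where charging limits become active.

We take the shrunken set from [11] and combine it with Tikhonov regularization and Douglas–Rachford splitting [12]. As in communication sliding [13], each PC makes many local steps and transmits their average. The main observation is that a whole block of such steps is a contraction. Its increments therefore decrease, and they control the demand in every intermediate round. The contributions are as follows.

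- **Feasibility.** From a strictly feasible start with a known margin, the coupling constraint is never violated (Theorem 1).
- **Convergence and rate.** From any common initial price, the conclusion of [1, Theorem 2] holds for the new algorithm without non-expansiveness. Nonlinear monotone prices are allowed. The last iterate has squared error $O(1/k)$, and the network enters only a lower-order term (Theorem 2).
- **Optimality.** The order $1/k$ is the best possible worst-case order for violation-free methods (Theorem 3).

Unlike the scheme of [1], the algorithm uses bounds on the strategy sets and on the mixing time. Remark 2 removes the latter at the cost of longer messages.

*Notation.* Vector norms are Euclidean, $N_{\mathcal C}$ is the normal cone, and $t_+=\max\{t,0\}$. For tuples $p=(p_1,\dots,p_L)$ of vectors, we write $\bar p=\frac1L\sum_lp_l$ and $\langle p,p'\rangle=\frac1L\sum_l\langle p_l,p_l'\rangle$, with the associated norm. A vector is identified with the constant tuple. Standard facts on maximal monotone operators are taken from [14].

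## II. Multi-Population Game with Coupling Constraints in Every Round

### A. Game Setup

There are $L$ populations. Agent $i$ of population $l$ chooses $x_{l,i}\in\mathcal X_{l,i}\subset\mathbb R^n$ and has weight $\delta_{l,i}\ge0$, with $\sum_i\delta_{l,i}=1$. The coupling constraint is

$$\sigma:=\frac1L\sum_{l,i}\delta_{l,i}x_{l,i}\in\mathcal C.\tag{1}$$

The responses to a price $v$ are

$$x^*_{l,i}(v)=\arg\min_{x\in\mathcal X_{l,i}}f_{l,i}(x)+\langle v,x\rangle,\qquad \mathcal A_l=\sum_i\delta_{l,i}x^*_{l,i},\qquad \mathcal A=\frac1L\sum_l\mathcal A_l.$$

Given a price map $S:\mathbb R^n\to\mathbb R^n$, we call $v$ an *equilibrium price* if

$$v\in S(\sigma)+N_{\mathcal C}(\sigma),\qquad \sigma=\mathcal A(v).\tag{2}$$

**Assumption 1.** The sets $\mathcal X_{l,i}$ and $\mathcal C$ are compact and convex. The relative interiors of $\mathcal C$ and $\frac1L\sum_{l,i}\delta_{l,i}\mathcal X_{l,i}$ intersect. Each $f_{l,i}$ is continuous and $m$-strongly convex, with $m>0$. The map $S$ is continuous and monotone.

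In [1], [2] the price is $v=C\sigma+K\lambda$, where $K\succ0$ and $C+K\succ0$. The goal is a fixed point $y=(\sigma,\lambda)$ of

$$\mathcal T(y)=(I+\eta M)^{-1}\left(y+\eta\begin{bmatrix}\mathcal A(v)\\2\mathcal A(v)-\Pi_{\mathcal C}(K(\lambda-\sigma))\end{bmatrix}\right),\qquad M=\begin{bmatrix}I&0\\I&0\end{bmatrix},$$

where $\eta>0$ and $\Pi_{\mathcal C}$ is the projection onto $\mathcal C$.

**Lemma 1.** Under Assumption 1 an equilibrium price exists. For $S=C+K+I$, a pair $(\sigma,\lambda)$ is a fixed point of $\mathcal T$ if and only if $\sigma$ and $v=C\sigma+K\lambda$ satisfy (2).

The proof is in Appendix I. If $C$ is monotone, one can also take $S=C$, which gives the variational Wardrop equilibrium. See [2], [15] for the relation to Nash equilibria in large populations.

In round $k\ge1$, PC $l$ posts a price $v_l^k$ and observes $\mathcal A_l(v_l^k)$. It may also exchange one message with its neighbors, using the weight matrix $W^k$. The realized strategies are $x^k_{l,i}=x^*_{l,i}(v^k_l)$, with aggregate $\sigma^k$. A method is *violation-free* if $\sigma^k\in\mathcal C$ for all $k$. We keep the network assumption of [1].

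**Assumption 2.** Each $W^k$ is doubly stochastic with positive diagonal. Its positive entries are bounded below uniformly in $k$. For some $\bar k$, the union of any $\bar k$ consecutive graphs is strongly connected.

By [16, Proposition 1], products of consecutive weight matrices converge to $\frac1L\mathbf 1\mathbf 1^T$ geometrically, uniformly in the starting time. Fix $\tau$ such that all entries of every product of $\tau$ consecutive matrices lie within $\frac1{2L}$ of $\frac1L$. Then $j\tau$ averaging rounds, $j\ge1$, turn any tuple $u$ into a tuple $\tilde u$ with

$$\max_l\|\tilde u_l-\bar u\|\le2^{-j}\|u-\bar u\|.\tag{3}$$

These products are entrywise positive, so $\tau$ rounds also suffice to compute a maximum exactly.

### B. Violation-Free Equilibrium Seeking

All PCs start from a price $v^0$. Put $\sigma^0_l=\mathcal A_l(v^0)$ and $\sigma^0=\mathcal A(v^0)$. The PCs know $\mathcal C$, $S$, $m$, $\tau$, and numbers $0<\rho\le d$ such that

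$$\|s-\sigma^0\|\le d\quad\text{for all }s\in\mathcal C\cup\{\sigma_1^0,\dots,\sigma_L^0\}.$$

The diameter of a convex set containing $\mathcal C$ and all strategy sets is such a bound. The PCs need not know $\sigma^0$. Put $\chi=d/\rho$ and $\beta=1/(400\chi)$. The next assumption is used only for feasibility.

**Assumption 3.** The closed ball of radius $\rho$ about $\sigma^0$ lies in $\mathcal C$.

We write prices as $v_l=v^0+mp_l$ and say that PC $l$ *posts* $p_l$. It then observes

$$G_l(p_l):=\sigma^0_l-\mathcal A_l(v^0+mp_l).$$

---

**Algorithm 1.** Initialize $p_l=0$, $s_l=\sigma_l^0$, $R=d$ and $\epsilon=1-\beta$. Repeat the following *epoch*. Posted prices change only in Step 2a.

**1.** Set $h=\epsilon\rho/200$, $\theta=h/R$, $T=\lceil\theta^{-1/2}\rceil$ and $a_l=p_l+TG_l(p_l)$.

**2.** Perform the following *block* $80T$ times.

- **2a.** Starting from $p_l^0=p_l$, post in consecutive rounds
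$$p_l^{t+1}=\frac{T\,(p_l^t-G_l(p_l^t))+a_l}{T+1},\qquad t=0,\dots,T-1.\tag{4}$$
Set $p_l=p_l^T$, $\hat p_l=\frac1T\sum_{t=1}^Tp_l^t$ and $b_l=2\hat p_l-a_l$.
- **2b.** Run $\tau\lceil9\log_2T\rceil$ averaging rounds on the vectors $b_l+T(1-\epsilon)\sigma_l^0$. Call the results $u_l$.
- **2c.** Find $(w_l,s_l)$ such that
$$(1+T\theta)w_l+T(1-\epsilon)s_l=u_l,\qquad v^0+mw_l\in S(s_l)+N_{\mathcal C}(s_l).\tag{5}$$
Replace $a_l$ by $a_l+w_l-\hat p_l$.

**3.** Run $\tau$ averaging rounds on copies of the $p_l$. In $\tau$ more rounds, compute the largest norm of the results. If it exceeds $2R$, double $R$. Otherwise replace $\epsilon$ by $(1-\beta)\epsilon$.

---

The vector $s_l$ is PC $l$'s estimate of the aggregate. Eliminating $w_l$ turns (5) into a strongly monotone variational inequality on $\mathcal C$, so it has a unique solution. If $S$ is a symmetric matrix, this amounts to minimizing a quadratic over $\mathcal C$, as in [1]. Each message has at most $n$ entries.

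## III. Convergence and Feasibility Analysis

Assumptions 1 and 2 hold throughout. We first analyze one epoch, then prove feasibility, convergence and the lower bound.

For tuples $p,p'$, write $G(p)=(G_l(p_l))_l$, with mean $\bar G(p)$, and define

$$X(p,p')^2=\frac1L\sum_{l,i}\delta_{l,i}\|x^*_{l,i}(v^0+mp_l)-x^*_{l,i}(v^0+mp'_l)\|^2.$$

Strong convexity and Jensen's inequality give

$$\langle G(p)-G(p'),p-p'\rangle\ge X(p,p')^2\ge\|G(p)-G(p')\|^2.\tag{6}$$

This also holds for each population separately, so $G_l$ and $I-G_l$ are non-expansive. Define

$$\mathcal Z(w)=(S+N_{\mathcal C})^{-1}(v^0+mw)-\sigma^0.$$

Since $S+N_{\mathcal C}$ is maximal monotone with bounded domain, $\mathcal Z$ is maximal monotone with nonempty values. Call $(w,z)$ a *supply pair* if $z\in\mathcal Z(w)$. Such a pair satisfies $\sigma^0+z\in\mathcal C$ and $\|z\|\le d$.

The price $v^0+mp^*$ is an equilibrium price exactly when $z^*:=-\bar G(p^*)$ belongs to $\mathcal Z(p^*)$. By (6) and monotonicity, $X$ vanishes between any two equilibria. Hence $z^*$ is unique, as are the equilibrium strategies $\hat x_{l,i}$ of agents with positive weight. Let $D$ be the least norm of an equilibrium $p^*$.

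The parameters of every epoch satisfy

$$R\ge d,\qquad T\ge15,\qquad 1\le T^2\theta\le4,\qquad \epsilon d=200\chi\theta R.$$

The *target* of the epoch is the supply pair $(p^\bullet,z^\bullet)$ with

$$\bar G(p^\bullet)+\theta p^\bullet+(1-\epsilon)z^\bullet=0.\tag{7}$$

It exists and is unique because $\bar G+\theta I+(1-\epsilon)\mathcal Z$ is maximal monotone and strongly monotone. The *residual* of a tuple $p$ relative to a supply pair is

$$r(p;w,z)=\|\bar G(p)+\theta w+(1-\epsilon)z\|+\|p-w\|/T.$$

It is $2$-Lipschitz in $p$.

**Lemma 2.** With $r=r(p;w,z)$,

$$X(p,p^\bullet)\le Tr,\qquad\|w-p^\bullet\|\le2r/\theta,\qquad\|p-p^\bullet\|\le4r/\theta.\tag{8}$$

For every equilibrium $p^*$,

$$X(p^\bullet,p^*)^2\le\langle\epsilon z^\bullet-\theta p^\bullet,p^\bullet-p^*\rangle\le\epsilon d\|p^*\|+\tfrac\theta2\big(\|p^*\|^2-\|p^\bullet\|^2\big).\tag{9}$$

*Proof.* Put $e=\bar G(p)+\theta w+(1-\epsilon)z$ and $X=X(p,p^\bullet)$. Subtract (7) and take the inner product with $w-p^\bullet$. By (6) and monotonicity of $\mathcal Z$,

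$$\|e\|\,\|w-p^\bullet\|\ge X^2-X\|p-w\|+\theta\|w-p^\bullet\|^2.$$

Young's inequality gives

$$X^2+\theta\|w-p^\bullet\|^2\le\|p-w\|^2+\|e\|^2/\theta\le T^2r^2.$$

Together with $\|p-w\|\le Tr$, this proves (8).

The first inequality in (9) follows from (6), monotonicity, and $\bar G(p^\bullet)+z^\bullet=\epsilon z^\bullet-\theta p^\bullet$. Since $G(0)=0$, we have $\langle\bar G(p^\bullet),p^\bullet\rangle\ge0$. Thus (7) gives $\langle z^\bullet,p^\bullet\rangle\le0$, and the second inequality follows. ∎

Let $J(b)$ be the unique $w$ with $b\in(1+T\theta)w+T(1-\epsilon)\mathcal Z(w)$. By monotonicity,

$$\langle b-b',J(b)-J(b')\rangle\ge(1+T\theta)\|J(b)-J(b')\|^2.\tag{10}$$

Step 2c computes $w_l=J(u_l-T(1-\epsilon)\sigma^0)$. With exact averaging, every PC would obtain $w=J(\bar b)$. A block would then act on the state $\xi=(p^0,a)$ by

$$\mathcal B(p^0,a)=(p^T,\;a+w-\hat p).$$

We use the norm $\|\xi\|^2=\|p^0\|^2+\|a\|^2$.

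**Lemma 3.** The map $\mathcal B$ is a contraction with factor $\gamma=1-\frac1{12T}$. The map $\xi\mapsto b$ is $\sqrt2$-Lipschitz and vanishes at $0$.

*Proof.* In this proof $p^t,a,\hat p,b,w$ denote differences between two runs. Let $g^t$ be the difference of the values of $G$ at step $t$, and let $\Delta^t=p^{t+1}-p^t$. By (4) and (6),

$$g^t+\Delta^t=(a-p^{t+1})/T,\qquad\langle g^t,p^t\rangle\ge\|g^t\|^2.$$

Therefore

$$\begin{aligned}\|p^{t+1}\|^2-\|p^t\|^2&=2\langle\Delta^t,p^{t+1}\rangle-\|\Delta^t\|^2\\&\le\tfrac2T\langle a-p^{t+1},p^{t+1}\rangle-\|g^t\|^2-\|g^t+\Delta^t\|^2.\end{aligned}$$

Put $E_1=\sum_{t<T}(\|g^t\|^2+\|g^t+\Delta^t\|^2)$. Summing over $t$ and using concavity of $x\mapsto\langle a-x,x\rangle$ yields

$$\|p^T\|^2+\tfrac12\|b\|^2+E_1\le\|p^0\|^2+\tfrac12\|a\|^2.\tag{11}$$

Together with $G(0)=0$, this proves the second claim.

The new value of $a$ is $a^+=\frac12a+\frac12(2w-b)$. By (10), $\|2w-b\|^2\le\|b\|^2-4T\theta\|w\|^2$. The parallelogram identity gives

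$$\|a^+\|^2\le\tfrac12\|a\|^2+\tfrac12\|b\|^2-E_2,\qquad E_2:=\|w-\hat p\|^2+2T\theta\|w\|^2.$$

Adding (11) shows that the squared distance between the runs decreases by at least $E_1+E_2$.

Cauchy–Schwarz and $T^2\theta\ge1$ give

$$\|a-\hat p\|^2\le TE_1,\qquad\|p^0-\hat p\|^2\le T\sum_{t<T}\|\Delta^t\|^2\le2TE_1,\qquad\|\hat p\|^2\le\tfrac32TE_2.$$

Hence

$$\|p^0\|^2+\|a\|^2\le4\|\hat p\|^2+2\|a-\hat p\|^2+2\|p^0-\hat p\|^2\le6T(E_1+E_2).$$

The contraction factor is thus at most $(1-\frac1{6T})^{1/2}\le\gamma$. ∎

Put $\Xi(p)=(p,\,p+TG(p))$. This map is $(T+2)$-Lipschitz. An epoch with initial prices $p^{\rm in}$ starts in the state $\Xi(p^{\rm in})$. Call the epoch *admissible* if

$$\|p^\bullet\|\le4R\quad\text{and}\quad r(p^{\rm in};w',z')\le3h\ \text{ for some supply pair }(w',z').$$

A *tuple of block $j$* is any tuple $(p_l^{t_l})_l$ formed from that block's iterates, with $0\le t_l\le T$. The prices posted in any round form such a tuple.

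**Lemma 4.** In an admissible epoch, each block $j=0,\dots,80T-1$ has a supply pair $(w,z)$ such that every tuple $p$ of the block satisfies

$$r(p;w,z)\le57\gamma^jh+h/12,\tag{12}$$

$$\|\Xi(p)-\Xi(p^\bullet)\|\le\gamma^j\|\Xi(p^{\rm in})-\Xi(p^\bullet)\|+46Th.\tag{13}$$

The estimates computed in the block satisfy $(1-\epsilon)\|s_l-\sigma^0-z\|\le h$.

*Proof. Exact averaging.* Let $\xi^j=\mathcal B^j(\Xi(p^{\rm in}))$ and $\iota_j=\|\xi^{j+1}-\xi^j\|$. In block $0$ the iteration (4) is stationary, so $\hat p=p^{\rm in}$ and $b=p^{\rm in}-TG(p^{\rm in})$.

Put $r_0=r(p^{\rm in};w',z')$. Since $w'=J\big((1+T\theta)w'+T(1-\epsilon)z'\big)$, inequality (10) gives $\|J(\bar b)-w'\|\le Tr_0$. Thus

$$\iota_0=\|J(\bar b)-p^{\rm in}\|\le2Tr_0\le6Th.$$

The same computation at $p^\bullet$ shows that $\mathcal B$ fixes $\Xi(p^\bullet)$. Lemma 3 gives $\iota_j\le\gamma^j\iota_0$.

In block $j$, let $\Delta^t=p^{t+1}-p^t$ for $0\le t\le T$, where $p^{T+1}$ is defined by one further application of (4). Put $V_j=T\|\Delta^0\|$. Since $I-G_l$ is non-expansive,

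$$\|\Delta_l^{t+1}\|\le\tfrac T{T+1}\|\Delta_l^t\|,$$

and in particular $\|\Delta^T\|\le\frac12\|\Delta^0\|$. The first increment of the next block is $\Delta^T+(a^+-a)/(T+1)$. Hence $V_{j+1}\le V_j/2+\iota_j$. As $V_0=0$ and $\gamma\ge0.9$, induction gives $V_j\le2.5\gamma^j\iota_0$.

Let $p$ be a tuple of block $j$. Let $(w,z)$ be the supply pair with $\bar b=(1+T\theta)w+T(1-\epsilon)z$. From $TG_l(p_l^t)=a_l-p_l^{t+1}-T\Delta_l^t$ and the bounds on the increments,

$$\|p-\hat p\|\le V_j,\qquad\|TG(p)-(a-\hat p)\|\le2V_j,\qquad\|\Xi(p)-\xi^j\|\le3V_j.$$

Also $\|w-\hat p\|\le\iota_j$, and $T(\theta w+(1-\epsilon)z)$ is the mean of $2\hat p-a-w$. It follows that

$$T\,r(p;w,z)\le3V_j+2\iota_j\le57\gamma^jTh.$$

Moreover $3V_j\le45Th$, so Lemma 3 gives (13) with $45$ in place of $46$.

*Actual averaging.* By (8), $\|p^{\rm in}\|\le16R$. Therefore

$$\|\xi^j\|\le16(T+2)R+12T\iota_0\le39TR.$$

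We claim that the actual state stays within $h/24$ of $\xi^j$. As long as it does, its norm is at most $40TR$. The vectors averaged in Step 2b then have disagreement at most $40\sqrt2\,TR+Td\le60TR$. By (3) and (10), the block deviates from $\mathcal B$ by at most $60RT^{-8}$. Since $\mathcal B$ is a contraction, the accumulated deviation is at most

$$80T\cdot60RT^{-8}\le4800\,T^{-5}h\le h/24.$$

This proves the claim by induction.

By (4), the error in $p_l^t$ is at most the larger of the errors in $p_l^0$ and $a_l$. So each actual tuple is within $h/24$ of its exact counterpart. The Lipschitz bounds on $r$ and $\Xi$ now give (12) and (13), with the pair $(w,z)$ of the exact run.

Finally, the argument of $J$ at PC $l$ differs from the exact $\bar b$ by at most $(1+\sqrt2)h/24\le h$. By (5) and (10), $T(1-\epsilon)\|s_l-\sigma^0-z\|\le2h$. ∎

**Theorem 1.** Under Assumptions 1 and 2, every epoch of Algorithm 1 is admissible. If Assumption 3 also holds, then $\sigma^k\in\mathcal C$ in every round.

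*Proof.* In the first epoch, take $w'=0$ and any $z'\in\mathcal Z(0)$. The residual is at most $\beta d\le h$, and (8) gives $\|p^\bullet\|\le2R$. This epoch is admissible.

Consider an admissible epoch with final prices $p$. Since $\gamma^{80T-1}\le e^{-79/12}<1/684$, inequality (12) gives $r(p;w,z)\le h/6$. By (8),

$$\|w\|\le\tfrac{13}3R,\qquad\|p-p^\bullet\|\le\tfrac23R.$$

By (3), each vector obtained by averaging in Step 3 is within $\frac32\|p-p^\bullet\|\le R$ of $p^\bullet$. Consequently,

$$\|p^\bullet\|>R\ \text{ if $R$ is doubled},\qquad\|p^\bullet\|\le3R\ \text{ otherwise}.\tag{14}$$

Mark the next epoch by a subscript $+$. Its operator $\bar G+\theta_+I+(1-\epsilon_+)\mathcal Z$ takes the value $(\theta_+-\theta)p^\bullet+(\epsilon-\epsilon_+)z^\bullet$ at $p^\bullet$. Strong monotonicity and the triangle inequality give

$$\theta_+\|p^\bullet_+\|\le\theta\|p^\bullet\|+(\epsilon-\epsilon_+)d.$$

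Since $T_+\ge T$, we also have

$$r_+(p;w,z)\le h/6+(\theta-\theta_+)\|w\|+(\epsilon-\epsilon_+)d.$$

If $R$ is doubled, then $h_+=h$, and the two right-hand sides are at most $4h$ and $7h/3$. Otherwise $h_+=(1-\beta)h$ and $(\epsilon-\epsilon_+)d=h/2$, and they are at most $7h/2$ and $h$. In both cases the next epoch is admissible.

Now take any round, with posted tuple $p$ and the pair $(w,z)$ of its block. We have $r\le58h$, so (8) gives $\theta\|w\|\le120h$. Since $\sigma^k=\sigma^0-\bar G(p)$,

$$\sigma^k=\sigma^0+(1-\epsilon)z+e,\qquad\|e\|\le178h\le\epsilon\rho.\tag{15}$$

Thus $\sigma^k=(1-\epsilon)(\sigma^0+z)+\epsilon(\sigma^0+e/\epsilon)$. Under Assumption 3, this is a convex combination of two points of $\mathcal C$. ∎

**Theorem 2.** Under Assumptions 1 and 2, for every $v^0$ there is an equilibrium price $v^\infty$ such that Algorithm 1 gives $v_l^k\to v^\infty$ and $s_l^k\to\mathcal A(v^\infty)$ for all $l$. In particular, for $S=C+K+I$ the signals

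$$y_l^k=\big(s_l^k,\;K^{-1}(v_l^k-Cs_l^k)\big)$$

converge to a common fixed point of $\mathcal T$. Moreover, there is an absolute constant $c$ such that, for all $k\ge2$,

$$\frac1L\sum_{l,i}\delta_{l,i}\|x_{l,i}^k-\hat x_{l,i}\|^2\le c\,(d+\chi D)^2\left(\frac\chi k+\frac{\chi^2\tau^2\log^2k}{k^2}\right).\tag{16}$$

*Proof. Rate.* Below, $c$ denotes absolute constants. Taking $\|p^*\|=D$ in (9) gives

$$\tfrac2\theta X(p^\bullet,p^*)^2+\|p^\bullet\|^2\le D^2+400\chi RD.\tag{17}$$

By (14), $R$ can be doubled only if $R<401\chi D$. Hence $R\le\max\{d,802\chi D\}$, and $R$ is eventually constant.

For any posted tuple, (8) and (12) give $X(p,p^\bullet)\le58Th\le116R\sqrt\theta$. Combining this with (17),

$$X(p,p^*)^2\le c\,\theta\,(d+\chi D)^2.\tag{18}$$

An epoch lasts at most $c(T^2+\tau T\log T)$ rounds and multiplies $\theta$ by at most $1-\beta$. Summing geometric series, the epoch containing round $k$ satisfies

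$$k\le c\chi(T^2+\tau T\log T).$$

So either $T\ge k$, or $T^2\ge k/(2c\chi)$, or $T\ge k/(2c\chi\tau\log k)$. Since $\theta\le4/T^2$, in each case

$$\theta\le c\left(\frac\chi k+\frac{\chi^2\tau^2\log^2k}{k^2}\right).\tag{19}$$

This proves (16).

*Convergence of the targets.* Eventually $\kappa=\epsilon/\theta$ is constant, and $\epsilon,\theta\to0$. The targets are bounded, and (7) and (17) give $z^\bullet\to z^*$. The graph of $\mathcal Z$ is closed, so every cluster point of the $p^\bullet$ is an equilibrium.

Let $p'$ and $p''$ be cluster points. Divide the first inequality of (9) by $\theta$, take $p^*=p''$, and pass to the limit. This gives $\langle\kappa z^*-p',p'-p''\rangle\ge0$. Adding the same inequality with $p'$ and $p''$ exchanged yields $p'=p''$. Hence $p^\bullet$ converges to an equilibrium $p^\infty$.

Applying (9) once more,

$$T^2X(p^\bullet,p^\infty)^2\le4\langle\kappa z^\bullet-p^\bullet,p^\bullet-p^\infty\rangle\to0.$$

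By (6), $\|\Xi(p^\bullet)-\Xi(p^\infty)\|\to0$.

*Convergence of the signals.* For each epoch let $Y=\|\Xi(p^{\rm in})-\Xi(p^\infty)\|$. Since $T\le T_+\le2T$, all tuples $x,g$ satisfy

$$\|(x,x+T_+g)\|\le3\|(x,x+Tg)\|.$$

Also $Th\le2R\sqrt\theta\to0$. Inequality (13) in the last block therefore gives $Y_+\le\frac3{684}Y+o(1)$, so $Y\to0$. Applying (13) in every block shows that the posted tuples converge to $p^\infty$.

Set $v^\infty=v^0+mp^\infty$. By continuity, $\sigma^k\to\mathcal A(v^\infty)$. By (15) and the last claim of Lemma 4, the estimates $s_l^k$ have the same limit. Lemma 1 identifies the limit of $y_l^k$. ∎

**Remark 1.** For fixed $d$, $D$ and $\chi$, the proof shows that squared error $\varepsilon$ takes $O(1/\varepsilon)$ price changes but only $O(\tau\varepsilon^{-1/2}\log(1/\varepsilon))$ communication rounds. The constants are large and have not been optimized.

**Remark 2.** Suppose the PCs know $L$ and can relay labeled messages. In Steps 2b and 3, each PC can then hold its price until it has all $L$ vectors, and compute exactly. No PC starts a block before all have finished the previous Step 2a. The posted prices thus always form a tuple of one block, which Lemma 4 covers. For this variant, $\tau$ and Assumption 2 are not needed. Theorem 1 holds for every graph sequence. The convergence claim of Theorem 2 holds whenever the edges that occur infinitely often form a strongly connected graph.

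**Corollary 1.** Let Assumptions 1–3 hold, and let $S$ be a symmetric positive semidefinite matrix. Define $U(x)=\frac1L\sum_{l,i}\delta_{l,i}f_{l,i}(x_{l,i})+\frac12\langle S\sigma,\sigma\rangle$. Then

$$0\le U(x^k)-U(\hat x)=O(1/k).$$

The proof is in Appendix II. For $S=0$, summing over $k$ gives the $O(\log k)$ regret of [11], now without smoothness and over a network of coordinators.

We finally show that the order $1/k$ in (16) cannot be improved. Fix $\varsigma\ge0$, and let $e_1=(1,0)$. Let $\mathfrak G$ be the class of games satisfying Assumption 1 with the following data.

- There is one PC and one agent, $n=2$, $m=1$ and $S=\varsigma I$.
- $\mathcal C$ and $\mathcal X$ are the discs of radii $1$ and $2$ about the origin.
- $v^0=(4+2\varsigma)e_1$, $\sigma^0=0$ and $D\le5+2\varsigma$.

These games have non-expansive responses and satisfy Assumption 3 with $\rho=d=1$. The case $\varsigma=2$ is the problem of [1] with $C=0$ and $K=I$.

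**Theorem 3.** Consider any method, possibly randomized, that learns about the cost only through responses and is almost surely violation-free on every game in $\mathfrak G$. For each $k\ge2$, some game in $\mathfrak G$ has

$$\mathbb E\|x^k-\hat x\|^2\ge\frac1{8k}.$$

The same holds for any estimate computed from the first $k$ responses.

*Proof.* Put $\varrho=1-1/k$. For $j=0,\dots,k$, let game $j$ have cost

$$f_j(x)=\tfrac12\|x\|^2-\langle v^0,x\rangle+\tfrac jk(\|x\|-\varrho)_+.$$

Its response to the price $v^0-u$ points along $u$ and has norm

$$\begin{cases}\min\{\|u\|,\varrho\},&\|u\|\le\varrho+j/k,\\ \min\{\|u\|-j/k,\,2\},&\text{otherwise}.\end{cases}\tag{20}$$

The choice $u=(1+j/k)e_1$ satisfies (2). So game $j$ belongs to $\mathfrak G$ and has equilibrium strategy $e_1$.

Choose $\omega\in(0,\pi/6]$ with $\cos2\omega=\varrho$. Put $e_\pm=(\cos\omega,\pm\sin\omega)$ and $B=(2+\varsigma)/\cos\omega$. Then $v^0=B(e_++e_-)$ and $\langle e_+,e_-\rangle=\varrho$. Define one more game by

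$$\tilde f(x)=f_k(x)+B(\langle e_-,x\rangle-\varrho)_+.$$

Its response to $u=2e_++Be_-$ is $e_+$. The corresponding price is $(B-2)e_+\in\varsigma e_++N_{\mathcal C}(e_+)$. Its response to $u=0$ is $0$, and $2+B\le5+2\varsigma$. So this game belongs to $\mathfrak G$ and has equilibrium strategy $e_+$.

Fix a random seed for which the method is violation-free on these finitely many games. Almost every seed qualifies. Let $v^0-u^i$ be the prices posted in game $k$. We claim that $\|u^i\|\le\varrho+i/k$ for $i\le k$.

Suppose this holds for all $i\le j$, where $0\le j<k$. By (20), games $j$ and $k$ have produced the same responses so far. The method therefore uses $u^{j+1}$ in game $j$ as well. Feasibility in that game forces

$$\|u^{j+1}\|\le1+j/k=\varrho+(j+1)/k,$$

which proves the claim.

The first $k$ responses in game $k$ thus lie in the disc of radius $\varrho$. On that disc $\tilde f=f_k$, and everywhere $\tilde f\ge f_k$. Hence these two games produce the same first $k$ responses and the same output $x$. Finally,

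$$\|x-e_1\|^2+\|x-e_+\|^2\ge\tfrac12\sin^2\omega=\frac1{4k}.$$

Taking expectations completes the proof. ∎

**Remark 3.** If violations are allowed, the fast dual gradient method [17] has squared strategy error $O(1/k^2)$ on $\mathfrak G$. Theorem 3 shows that this acceleration is incompatible with feasibility in every round. We do not claim optimality of the second term of (16), or of its dependence on $\chi$ and $D/d$.

## IV. Violation-Free Charging Control of EVs

In the charging model of [1], an EV chooses a schedule over $n$ periods, subject to rate limits and a fixed total energy. After absorbing the base price into a linear term $\ell_{l,i}$, its cost is

$$q_{l,i}\|x\|^2+\langle\ell_{l,i},x\rangle+\alpha\langle\sigma,x\rangle,\qquad q_{l,i},\alpha>0.$$

Thus $m=2\min q_{l,i}$, and we may take $S=\alpha I$. The line requires $\sigma_t\le\bar s_t$ in each period $t$. Demands are nonnegative, so we may take $\mathcal C=\prod_t[-\bar s_t,\bar s_t]$.

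Suppose the initial tariff leaves headroom of at least $\rho>0$ in every period. Then Assumption 3 holds, and it implies the interior condition of Assumption 1. On any network satisfying Assumption 2, Algorithm 1 never overloads the line, and the schedules converge at the rate (16).

For the value $q_{l,i}=0.004$ used in [1], the best response is the projection of $-125(v+\ell_{l,i})$ onto a polytope of positive dimension. It is neither non-expansive nor differentiable. Theorems 1 and 2 need neither property.

## Appendix I. Equilibrium Prices and the Mapping $\mathcal T$

*Proof of Lemma 1.* Let $\varphi(\sigma)$ be the minimum of $\frac1L\sum\delta_{l,i}f_{l,i}(x_{l,i})$ over individually feasible profiles with aggregate $\sigma$. This function is closed and convex, with domain $\frac1L\sum\delta_{l,i}\mathcal X_{l,i}$. We have $\sigma=\mathcal A(v)$ if and only if $-v\in\partial\varphi(\sigma)$.

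The relative interior condition makes $\partial\varphi+N_{\mathcal C}$ maximal monotone, and adding $S$ preserves this property. The sum has bounded domain, so it has a zero. This yields (2).

The equation $y=\mathcal T(y)$ is equivalent to

$$\sigma=\mathcal A(v)=\Pi_{\mathcal C}(K(\lambda-\sigma)).$$

The projection equals $\sigma$ exactly when $K\lambda\in(K+I)\sigma+N_{\mathcal C}(\sigma)$. Adding $C\sigma$ gives (2) with $S=C+K+I$. ∎

## Appendix II. Cost of the Realized Strategies

*Proof of Corollary 1.* Let $\hat\sigma$ be the equilibrium aggregate. Optimality of the responses $\hat x_{l,i}$ to $v^\infty$ and convexity give

$$U(x^k)-U(\hat x)\ge\langle v^\infty-S\hat\sigma,\hat\sigma-\sigma^k\rangle.$$

The right-hand side is nonnegative by (2), because $\sigma^k\in\mathcal C$.

For the upper bound, let $p$ be the posted tuple and $(w,z)$ the pair from Lemma 4. Put $X=X(p,p^*)$, $s=\sigma^0+z$ and $\nu=v^0+mw-Ss\in N_{\mathcal C}(s)$. Optimality of the responses $x^k_{l,i}$ gives

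$$\begin{aligned}U(x^k)-U(\hat x)&\le m\|p-w\|X+\langle v^0+mw-S\sigma^k,\hat\sigma-\sigma^k\rangle\\&\le m\|p-w\|X+(\|\nu\|+\|S\|X)\,\|s-\sigma^k\|,\end{aligned}$$

where the second line uses $\langle\nu,\hat\sigma-s\rangle\le0$.

By (12) and (18), $\|p-w\|$ and $X$ are $O(\sqrt\theta)$. The vector $\nu$ is bounded because $\|w\|\le120R$. By (15), $\|s-\sigma^k\|\le2\epsilon d=O(\theta)$. The gap is therefore $O(\theta)$, which is $O(1/k)$ by (19). ∎

## References

[1] M. Ghavami, B. Ghaffarzadeh Bakhshayesh, M. Haeri, G. Como, and H. Kebriaei, "A consensus-based generalized multi-population aggregative game with application to charging coordination of electric vehicles," *IEEE Control Syst. Lett.*, 2023. arXiv:2310.11983.

[2] S. Grammatico, "Dynamic control of agents playing aggregative games with coupling constraints," *IEEE Trans. Autom. Control*, 2017. arXiv:1609.08962.

[3] H. Kebriaei, S. J. Sadati-Savadkoohi, M. Shokri, and S. Grammatico, "Multipopulation aggregative games: Equilibrium seeking via mean-field control and consensus," *IEEE Trans. Autom. Control*, pp. 6011–6016, 2021.

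[4] X. Li and L. Xie, "Distributed algorithms for computing a fixed point of multi-agent nonexpansive operators," arXiv:1911.03132.

[5] G. Belgioioso, A. Nedić, and S. Grammatico, "Distributed generalized Nash equilibrium seeking in aggregative games on time-varying networks," arXiv:1907.00191.

[6] G. Carnevale, F. Fabiani, F. Fele, K. Margellos, and G. Notarstefano, "Tracking-based distributed equilibrium seeking for aggregative games," arXiv:2210.14547.

[7] H. Li and Z. Lin, "Accelerated gradient tracking over time-varying graphs for decentralized optimization," arXiv:2104.02596.

[8] N. Nguyen-Trung, I. Necoara, and Q. Tran-Dinh, "Distributed fast fixed-point algorithms for composite monotone inclusions over networks," arXiv:2609.14953.

[9] X. Wu, S. Magnússon, and M. Johansson, "Distributed safe resource allocation using barrier functions," *Automatica*, 2023.

[10] B. Turan and M. Alizadeh, "Safe dual gradient method for network utility maximization problems," in *Proc. IEEE Conf. Decision and Control*, 2022.

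[11] B. Turan, S. Hutchinson, and M. Alizadeh, "A safe first-order method for pricing-based resource allocation in safety-critical networks," arXiv preprint, 2023.

[12] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM J. Numer. Anal.*, 1979.

[13] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Math. Program.*, 2020.

[14] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2011.

[15] D. Paccagnan, B. Gentile, F. Parise, M. Kamgarpour, and J. Lygeros, "Nash and Wardrop equilibria in aggregative games with coupling constraints," arXiv:1702.08789.

[16] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[17] A. Beck and M. Teboulle, "A fast dual proximal gradient algorithm for convex minimization and applications," *Oper. Res. Lett.*, 2014.
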